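# A SHARP MEMORY CONDITION FOR A NONMONOTONE GRADIENT METHOD IN CONSTRAINED CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a gradient method with the Zhang–Hager line search for constrained convex multiobjective problems with Lipschitz gradients. The weights $\eta_k$ may tend to one, so the memory $Q_k$ may be unbounded. Under a standard lower-bound assumption, which is necessary for convergence, we prove that the iterates converge to a weak Pareto optimal point whenever $Q_k=O(\sqrt{k/\log k})$, and that the merit function restricted to any bounded set is then $o(1/k)$. For every nondecreasing memory sequence violating this bound, we construct a problem with four objectives and a compact feasible set on which the iterates do not converge. Thus, for nondecreasing weights and at least four objectives, convergence is guaranteed exactly when $\liminf_k(1-\eta_k)\sqrt{k/\log k}>0$. For one objective, $Q_k=o(k)$ suffices.

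**Keywords.** Convex multiobjective optimization; Gradient method; Nonmonotone line search; Pareto optimality; Unbounded memory.

## 1. Introduction

In multiobjective optimization, several criteria are minimized over a common feasible set. The problem is written as
$$\min_{x\in C}F(x),\tag{1.1}$$
where $C\subseteq\mathbb R^n$ and $F=(f_1,\dots,f_m)^T$. Descent methods, such as the steepest descent method [1] and the projected gradient method [2], treat (1.1) without fixing a scalarization. Their rates of convergence were studied in [3, 4].

Classical line searches force every objective to decrease at every step. Nonmonotone rules, which go back to Grippo et al. [5], relax this requirement. Zhang and Hager [6] compare the trial value with an average of past values. Given $\eta_k\in[0,1]$, they set $C_0=F(x_0)$, $Q_0=1$ and
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{F(x_{k+1})}{Q_{k+1}}.\tag{1.2}$$
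We call $Q_k$ the *memory*. This technique was brought to multiobjective optimization in [7, 8, 9]. In particular, Fazzio and Schuverdt [7] accept a stepsize $t$ along a direction $v_k$ if
$$F(x_k+tv_k)\preceq C_k+\gamma tJF(x_k)v_k,\tag{1.3}$$
where $\gamma\in(0,1)$ and $JF$ is the Jacobian. Zhao, Yao and Yao [10] use instead the test
$$F(x_k+tv_k)\preceq C_k+tJF(x_k)v_k+\frac{\gamma t}2\|v_k\|^2e,\tag{1.4}$$
where $e=(1,\dots,1)^T$. For convex objectives with Lipschitz gradients, they prove convergence to a weak Pareto optimal point [10, Theorem 4.2] under two hypotheses. The first is that some $z\in C$ satisfies $F(z)\preceq C_k$ for all $k$; it is necessary for convergence. The second is $\sup_k\eta_k<1$, which makes the memory bounded.

Restrictions of the second kind are common. The convex scalar analysis of Ferreira et al. [11] and the nonconvex multiobjective complexity bound of Pinheiro and Grapiglia [12] use summable relaxation terms. For (1.2) these terms are $C_k-F(x_k)=(Q_k-1)(C_{k-1}-C_k)$, and telescoping controls their sum when $Q_k$ is bounded. The Kurdyka–Łojasiewicz theory of Qian et al. [13] also assumes bounded memory. Yet the algorithms of [6, 10] allow all weights in $[0,1]$. It is therefore natural to ask how much memory is compatible with convergence.

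In this work, we keep the algorithm and the other hypotheses of [10, Theorem 4.2] and replace $\sup_k\eta_k<1$ by
$$Q_k=O\big(\sqrt{k/\log k}\big).\tag{1.5}$$
We obtain convergence of the iterates together with a last-iterate rate $o(1/k)$ (Theorem 4.1). We then show that *every* nondecreasing memory sequence violating (1.5) fails on some problem with four objectives (Theorem 4.3). Hence not even the logarithm can be removed. The threshold is a multiobjective effect, since $Q_k=o(k)$ is enough when $m=1$ (Theorem 4.2). To our knowledge, neither the sufficiency nor the necessity of (1.5) was known. For $m=2,3$ we prove sufficiency only.

As in [7, 10], our final convergence step uses quasi-Fejér sequences. A comparison of $F(x_k)$ with a later reference value appears, with a fixed delay, in [13]; here the delay grows with $k$. Building a convex problem around a prescribed divergent trajectory is in the spirit of [14, 15], although our construction is different.

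Section 2 collects notation and two facts about sequences. Section 3 recalls the algorithm and its basic estimates. The main results are proved in Section 4, and Section 5 concludes.

## 2. Notations and Preliminary Results

We write $x\preceq y$ for the componentwise order, $a^\pm=\max\{\pm a,0\}$, and $\Lambda$ for the unit simplex of $\mathbb R^m$. The $i$th component of $C_k$ is $C_k^i$. **Throughout, $C$ is nonempty, closed and convex, and each $f_i$ is convex and continuously differentiable, with $\nabla f_i$ Lipschitz on $C$ with constant $L>0$.**

**Definition 2.1.** A point $x^*\in C$ is *weak Pareto optimal* if no $y\in C$ satisfies $f_i(y)<f_i(x^*)$ for all $i$.

For $R>\operatorname{dist}(0,C)$, we use the merit function of [4] restricted to a ball:
$$\Psi_R(x):=\sup_{y\in C,\ \|y\|\le R}\Big(\min_i\,[f_i(x)-f_i(y)]\Big)^+ .$$
It is continuous, and $x\in C$ is weak Pareto optimal exactly when $\Psi_R(x)=0$ for all $R$.

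**Proposition 2.1.** ([16, Theorem 1]) *Let $\emptyset\ne T\subseteq\mathbb R^n$. Suppose that for each $z\in T$ there are summable $\varepsilon_k\ge0$ with $\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\varepsilon_k$. Then $\{x_k\}$ is bounded, and it converges if it has a cluster point in $T$.*

**Lemma 2.1.** *Let $\mu_k\ge0$ be nonincreasing and $M_N:=\sum_{k=0}^N\mu_k$. Then*
$$M_{2N}\le2M_N,\qquad\sum_{k=0}^N(k+1)(\mu_k-\mu_{k+1})\le M_N.$$
*If $M_N\to\infty$, then $\sum_{k\le N}b_k(\mu_k-\mu_{k+1})=o(M_N)$ whenever $0\le b_k=o(k)$, and $\sum_{k\in I,\,k\le N}\mu_k=o(M_N)$ whenever $I\subseteq\mathbb N$ has density zero.*

*Proof.* The first inequality follows from monotonicity. The displayed sum equals $M_N-(N+1)\mu_{N+1}$. This gives the second inequality, and hence the assertion about $b_k$. For the last assertion, take $b_k=|I\cap[0,k]|$. The sum over $I$ then equals $\sum_{k\le N}b_k(\mu_k-\mu_{k+1})+b_N\mu_{N+1}$, and $(N+1)\mu_{N+1}\le M_N$. □

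## 3. The Algorithm and Properties

The method is Algorithm 3.1 of [10].

**Algorithm 3.1.**

**Step 1** Take $\gamma\in(0,1)$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2** Stop if some $\nabla f_i(x_k)$ vanishes. Otherwise compute
$$v_k:=\operatorname*{argmin}_{v\in C-x_k}\Big\{\max_i\langle\nabla f_i(x_k),v\rangle+\tfrac12\|v\|^2\Big\}.$$

**Step 3** Stop if $v_k=0$.

**Step 4** Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying (1.4), and put $x_{k+1}=x_k+t_kv_k$.

**Step 5** Take $\eta_k\in[0,1]$, apply (1.2), increase $k$ by one and return to Step 2.

If the algorithm stops, the last iterate is weak Pareto optimal [10, Proposition 3.1]. We therefore consider infinite runs only.

By the optimality condition for the convex problem in Step 2, a vector $v\in C-x_k$ equals $v_k$ if and only if there is $\lambda^k\in\Lambda$, supported on the indices maximizing $\langle\nabla f_i(x_k),v\rangle$, such that
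$$\Big\langle v+\sum_i\lambda_i^k\nabla f_i(x_k),\,x-x_k-v\Big\rangle\ge0\qquad\forall x\in C.\tag{3.1}$$
Put $t_{\min}:=\min\{1,\gamma/(2L)\}$ and
$$\theta_k:=-\max_i\langle\nabla f_i(x_k),v_k\rangle,\qquad\Gamma_k(x):=\langle v_k,x-x_k\rangle+\theta_k-\|v_k\|^2.$$
The following estimates are essentially those of [10].

**Lemma 3.1.** *For every $k$, we have $t_k\ge t_{\min}$ and $F(x_{k+1})\preceq C_{k+1}\preceq C_k$. Moreover, for all $i$ and all $x\in C$,*
$$\|v_k\|^2\le\theta_k\le\frac{2Q_{k+1}}{t_{\min}}(C_k^i-C_{k+1}^i),\tag{3.2}$$
$$f_i(x_{k+1})\le f_i(x_k)+\tfrac L2\theta_k,\tag{3.3}$$
$$\Gamma_k(x)\ge\langle\lambda^k,F(x_k)-F(x)\rangle,\tag{3.4}$$
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2t_k\Gamma_k(x)+2\theta_k.\tag{3.5}$$

*Proof.* Taking $x=x_k$ in (3.1) gives $\|v_k\|^2\le\theta_k$. For $t\in[0,1]$,
$$f_i(x_k+tv_k)\le f_i(x_k)+t\langle\nabla f_i(x_k),v_k\rangle+\tfrac L2t^2\|v_k\|^2.$$
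This yields (3.3). If $F(x_k)\preceq C_k$, as holds for $k=0$, it also shows that every $t\le\min\{1,\gamma/L\}$ passes (1.4). So $t_k\ge t_{\min}$, and (1.4) gives $f_i(x_{k+1})\le C_k^i-t_{\min}\theta_k/2$. By (1.2), we obtain (3.2) and $F(x_{k+1})\preceq C_{k+1}\preceq C_k$, which continues the induction.

Next, (3.1) reads $\Gamma_k(x)\ge\sum_i\lambda_i^k\langle\nabla f_i(x_k),x_k-x\rangle$, so convexity gives (3.4). Finally, (3.5) follows from
$$\|x_{k+1}-x\|^2=\|x_k-x\|^2-2t_k\Gamma_k(x)+2t_k\theta_k-t_k(2-t_k)\|v_k\|^2.\qquad\square$$

## 4. Convergence Analysis

As in [7, 10], we use the following assumption.

**(A1)** The set $T:=\{z\in C:F(z)\preceq C_k\text{ for all }k\}$ is nonempty.

Since $F(x_l)\preceq C_k$ for $l\ge k$, every cluster point of $\{x_k\}$ lies in $T$. Thus (A1) is necessary for convergence, and it is automatic when $C$ is compact. Both of our positive results rest on the next criterion.

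**Proposition 4.1.** *Assume (A1) and $\sum_k\theta_k<\infty$. Suppose that there are summable $E_k\ge0$ such that, for all large $k$,*
$$C_{2k}\preceq F(x_k)+E_ke.\tag{4.1}$$
*Then $\{x_k\}$ converges to a weak Pareto optimal point, and $\Psi_R(x_k)=o(1/k)$ for every $R$.*

*Proof.* For $z\in T$ and large $k$, (3.4) and (4.1) give $\Gamma_k(z)\ge-E_k$. By (3.5) and Proposition 2.1, $\{x_k\}$ converges to some $x^*$.

Let $N$ be large and $K=\lfloor N/4\rfloor$. Let $y\in C$ satisfy $\|y\|\le R$ and $\psi:=\min_i[f_i(x_N)-f_i(y)]>0$. For $K\le k<2K$ we have $F(x_N)\preceq C_{2k}\preceq F(x_k)+E_ke$, so $\Gamma_k(y)\ge\psi-E_k$. Summing (3.5) gives
$$2t_{\min}K\psi\le\|x_K-y\|^2-\|x_{2K}-y\|^2+2\sum_{k\ge K}(E_k+\theta_k).$$
The right side tends to zero uniformly for $\|y\|\le R$. Hence $\Psi_R(x_N)=o(1/N)$, and $\Psi_R(x^*)=0$ for all $R$. □

### 4.1. The case of slowly growing memory

Assume (A1) and fix $z\in T$. Define
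$$\mu_k:=\min_i[C_k^i-f_i(z)],\qquad\phi_k:=\min_i[f_i(x_k)-f_i(z)],\qquad\delta_k:=\sum_i(C_{k-1}^i-C_k^i),$$
and let $M_N=\sum_{k\le N}\mu_k$. The sequence $\mu_k$ is nonnegative and nonincreasing, and $\sum_{k\ge1}\delta_k<\infty$. Applying (3.2) to an index attaining $\mu_k$, we get
$$\theta_k\le\frac{2Q_{k+1}}{t_{\min}}(\mu_k-\mu_{k+1}).\tag{4.2}$$
Also, $C_k-F(x_k)=(Q_k-1)(C_{k-1}-C_k)$ gives
$$\phi_k^-\le\max_i[C_k^i-f_i(x_k)]\le Q_k\delta_k\qquad(k\ge1).\tag{4.3}$$

The difficult steps are those with $\phi_k<0$, where (3.4) gives only $\Gamma_k(z)\ge\phi_k$. The next lemma improves this bound by an arbitrarily small factor when $\theta_k$ and $\phi_k^-$ are small.

**Lemma 4.1.** *For $\varepsilon\in(0,1)$, let $K_\varepsilon:=\{k\ge1:\phi_k<0,\ \Gamma_k(z)<\varepsilon\phi_k\}$. There is $c>0$ such that $\theta_k+\phi_k^-\ge c$ for all $k\in K_\varepsilon$.*

*Proof.* Otherwise, along a subsequence of $K_\varepsilon$, we have $v_k\to0$, $\phi_k\to0$ and $\lambda^k\to\lambda\in\Lambda$.

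Suppose first that $z$ minimizes $\langle\lambda,F\rangle$ on $C$. Eventually the vector $\lambda^k-(1-\varepsilon)\lambda$ is nonnegative, and its components sum to $\varepsilon$. Then (3.4) gives
$$\Gamma_k(z)\ge(1-\varepsilon)\langle\lambda,F(x_k)-F(z)\rangle+\varepsilon\phi_k\ge\varepsilon\phi_k,$$
contrary to $k\in K_\varepsilon$.

In the remaining case, $\langle\lambda,F(z)-F(x)\rangle>0$ for some $x\in C$. By (3.4),
$$\Gamma_k(z)=\Gamma_k(x)+\langle v_k,z-x\rangle\ge\phi_k+\langle\lambda^k,F(z)-F(x)\rangle-\|v_k\|\|z-x\|.$$
The right side has a positive limit, whereas $\Gamma_k(z)<0$ on $K_\varepsilon$. □

**Theorem 4.1.** *Assume (A1) and $Q_k=O(\sqrt{k/\log k})$. Then the sequence generated by Algorithm 3.1 converges to a weak Pareto optimal point, and $\Psi_R(x_k)=o(1/k)$ for every $R$.*

*Proof.* Choose $c_0\ge1$ so that the increasing sequence $q_k:=c_0\sqrt{(k+3)/\log(k+3)}$ satisfies $Q_j\le q_k$ for all $j\le k+1$. Put $p_k:=\lceil q_{2k}\log(k+2)\rceil$. Then $p_k$ is nondecreasing,
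$$p_kq_k=O(k+1),\qquad q_k^2=o(k),$$
and there is $k_1\ge1$ with $p_k\le k$ for $k\ge k_1$.

*Step 1: we establish (4.1).* Let $k\ge k_1$. By (1.2), $C_{k+p_k}$ is a convex combination of $C_k,F(x_{k+1}),\dots,F(x_{k+p_k})$. The weight of $C_k$ is
$$\prod_{j=k+1}^{k+p_k}(1-1/Q_j)\le\exp(-p_k/q_{2k})\le\frac1{k+2}\le\frac1{Q_k}.$$
By (3.3), (4.3) and $C_{2k}\preceq C_{k+p_k}$, inequality (4.1) holds with
$$E_k:=\delta_k+\frac L2\sum_{j=k}^{k+p_k-1}\theta_j.$$
In particular, $\phi_k^-\le E_k$. Each $\theta_j$ occurs in at most $p_j$ of these sums. Hence (4.2) and Lemma 2.1 give a constant $c_1\ge1$ such that, for all $N$,
$$\sum_{k=k_1}^NE_k\le\sum_{k\ge1}\delta_k+\frac L2\sum_{j\le2N}p_j\theta_j\le c_1(1+M_N).\tag{4.4}$$
As $\theta_k\le2E_k/L$, Proposition 4.1 finishes the proof if $M_N$ is bounded. Suppose, for a contradiction, that $M_N\to\infty$.

*Step 2: a lower bound for $\sum\phi_k^+$.* Let
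$$I:=\{k\ge1:\phi_k<\mu_k/2,\ \mu_k\ge k^{-2}\},\qquad\Pi_k:=\prod_i[C_k^i-f_i(z)].$$
Each factor of $\Pi_k$ is nonnegative and nonincreasing in $k$. If $k\in I$, then $f_i(x_k)-f_i(z)<\frac12[C_{k-1}^i-f_i(z)]$ for some $i$, so (1.2) gives $\Pi_k\le(1-\frac1{2q_k})\Pi_{k-1}$. Thus, for $N\in I$,
$$N^{-2m}\le\Pi_N\le\Pi_0\exp\Big(-\frac{|I\cap[0,N]|}{2q_N}\Big).$$
It follows that $|I\cap[0,N]|=O(q_N\log(N+2))$, first for $N\in I$ and then for all $N$ by monotonicity. So $I$ has density zero. For $k\ge1$ outside $I$ we have $\phi_k^+\ge(\mu_k-k^{-2})/2$. By Lemma 2.1,
$$\sum_{k\le N}\phi_k^+\ge\big(\tfrac12-o(1)\big)M_N.\tag{4.5}$$

*Step 3: an upper bound for $\sum\phi_k^+$.* Take $\varepsilon=t_{\min}/(8c_1)$. Put $\beta_k=1/q_k$ for $k\in K_\varepsilon$ and $\beta_k=0$ otherwise. By Lemma 4.1, (4.2) and (4.3),
$$\sum_k\beta_k\le\frac1c\sum_{k\ge1}\Big(\frac{\theta_k}{q_k}+\delta_k\Big)<\infty.$$
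We claim that $D_k:=\|x_k-z\|^2$ satisfies, for $k\ge k_1$,
$$D_{k+1}\le(1+\beta_k)D_k-2t_{\min}\phi_k^++2\varepsilon E_k+2q_k\theta_k.\tag{4.6}$$
If $\phi_k\ge0$, this follows from (3.4) and (3.5). If $\phi_k<0$ and $k\notin K_\varepsilon$, it follows from (3.5) and $\Gamma_k(z)\ge-\varepsilon E_k$. If $k\in K_\varepsilon$, it follows from Young's inequality $D_{k+1}\le(1+1/q_k)D_k+(1+q_k)\|v_k\|^2$.

Choose $k_0\ge k_1$ with $\prod_{k\ge k_0}(1+\beta_k)\le2$. Divide (4.6) by $\prod_{j=k_0}^k(1+\beta_j)$ and sum over $k$. Using (4.4), we get
$$t_{\min}\sum_{k=k_0}^N\phi_k^+\le D_{k_0}+2\varepsilon c_1(1+M_N)+2\sum_{k\le N}q_k\theta_k.$$
The last sum is $o(M_N)$ by (4.2), $q_k^2=o(k)$ and Lemma 2.1. Hence $\sum_{k\le N}\phi_k^+\le(\frac14+o(1))M_N$, which contradicts (4.5). □

With one objective, a much longer memory is admissible.

**Theorem 4.2.** *If $m=1$, (A1) holds and $Q_k=o(k)$, then the conclusions of Theorem 4.1 hold.*

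*Proof.* Put $E_k:=C_{k-1}-f_1(x_k)=Q_k(\mu_{k-1}-\mu_k)$. Then (4.1) holds and $\Gamma_k(z)\ge\mu_k-E_k$. By (3.5),
$$2t_{\min}\sum_{k=1}^N\mu_k\le\|x_1-z\|^2+2\sum_{k=1}^N(E_k+\theta_k).$$
If $M_N\to\infty$, then (4.2) and Lemma 2.1 make the right side $o(M_N)$, which is impossible. So $M_N$ is bounded. The same two facts now give $\sum_k(E_k+\theta_k)<\infty$, and Proposition 4.1 applies. □

### 4.2. The case of rapidly growing memory

**Theorem 4.3.** *Let $\gamma\in(0,1)$ and $\{\eta_k\}\subseteq[0,1]$ be given. Suppose that $\{Q_k\}$ is nondecreasing and*
$$\limsup_{k\to\infty}\frac{Q_k^2\log k}{k}=\infty.$$
*Then there are a compact convex set $C\subseteq\mathbb R^7$, convex functions $f_1,\dots,f_4$ with $6$-Lipschitz gradients on $\mathbb R^7$, and $x_0\in C$ for which Algorithm 3.1 takes $t_k=1$ for all $k$, (A1) holds, and $\{x_k\}$ does not converge.*

*Proof.* Write $x=(u,\xi)$, where $u=(y,r,w)\in\mathbb R^4\times\mathbb R\times\mathbb R$ and $\xi\in\mathbb R$. The objectives will be
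$$f_i(x)=y^i+\int_0^{|\xi|}P_i(a)\,da,\qquad P_3=P_1,\quad P_4=0,$$
where each $P_i$ is nondecreasing and $6$-Lipschitz, with $P_i(0)=0$. Such $f_i$ are convex, and their gradients are $6$-Lipschitz and never vanish.

We construct a bounded sequence $x_k=(u_k,(-1)^ka_k)$, with $u_0=0$ and $a_k>0$, together with weights $\lambda^k\in\Lambda$. The set $C$ is the closed convex hull of $\{x_k\}$. Put
$$h_k:=u_{k+1}-u_k=(\Delta y_k,\Delta r_k,\Delta w_k),\qquad b_k:=a_k+a_{k+1},\qquad\nu_k(u):=\langle\lambda^k,y\rangle+\langle h_k,u\rangle.$$
We shall verify the following for every $k$:

- **(P1)** $\sum_i\lambda_i^kP_i(a_k)=b_k$.
- **(P2)** $\lambda^k$ is supported on the indices maximizing $Z_i:=\Delta y_k^i-P_i(a_k)b_k$.
- **(P3)** $\nu_k(u_l-u_{k+1})\ge0$ for all $l$.

Here $Z_i=\langle\nabla f_i(x_k),x_{k+1}-x_k\rangle$, and (P1) says that the $\xi$-component of $x_{k+1}-x_k+\sum_i\lambda_i^k\nabla f_i(x_k)$ vanishes. By (3.1), these three properties imply that the search direction at $x_k$ is $x_{k+1}-x_k$. It then remains to check (1.4) with $t=1$.

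The sequence consists of blocks with three phases each. In the first phase, the iterates move very slowly until the memory is large, and then speed up, so that $f_3$ drops. In the second, $w$ crosses $[0,1]$. In the third, $f_3$ climbs back, which the line search allows because it still remembers the drop.

*Step 1: the parameters of a block.* A block depends on a number $\varepsilon\in(0,10^{-4}]$ and a large integer $q$. Put
$$\kappa=\frac1q,\quad\tau=\Big\lceil\frac{q\log q}8\Big\rceil,\quad N=\lfloor\varepsilon^9q\tau\rfloor,\quad G=\frac1{\varepsilon^3\tau},\quad g=\frac G{\varepsilon^5q},\quad s=\frac\varepsilon\tau,\quad p=\varepsilon^5.$$
For fixed $\varepsilon$, there are arbitrarily large $q$ such that
$$Q_k\ge q\quad\text{for all }k\ge N/2.\tag{4.7}$$
Indeed, take $q=\lfloor Q_K\rfloor$ along indices with $Q_K^2\log K/K\to\infty$. Eventually $q\ge K^{1/3}$, so $N/K\to\infty$, and (4.7) follows from the monotonicity of $Q_k$.

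Below, asymptotic notation refers to $q\to\infty$ with $\varepsilon$ fixed. We take $q$ satisfying (4.7) and so large that all estimates stated for the block hold. Define
$$d=-(g,G,\varepsilon,\varepsilon,1,0),\qquad A=\Big(\frac{G(G-g)}{(2+\kappa)\|d\|^2}\Big)^{1/2},$$
$$B=(1+p)A,\qquad H=A(A+B),\qquad\alpha=A(1+\kappa)^{-N}.$$
For large $q$, we have $1\le\|d\|^2\le1.01$ and
$$\frac{G^2}3\le A^2\le\frac{G^2}2,\quad2A^2\le H\le3A^2,\quad2A^2\le g\le s=\varepsilon^4G,\quad B\le G\le\frac\varepsilon5.\tag{4.8}$$
We also need the vectors
$$d'=\big(-gs/2,\ -\sigma'-pH,\ -\sigma'+(1-p)H,\ -\varepsilon s,\ -s,\ \pm1/\tau\big),$$
$$d''=\big(-gs/2,\ -\sigma'',\ A^2,\ -\varepsilon s,\ -s,\ 0\big),$$
where $\sigma'\in[\tau^{-2},2\tau^{-2}]$ and $\sigma''\in[s^2,2s^2]$ solve
$$\sigma'=\|d'\|^2,\qquad\sigma''=\|d''\|^2.$$
Solutions exist by the intermediate value theorem, because on these intervals $\|d'\|^2=(1+\varepsilon^2+\varepsilon^4+o(1))\tau^{-2}$ and $\|d''\|^2=(1+\varepsilon^2+o(1))s^2$.

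The first block has $\varepsilon=10^{-4}$ and the sign $+$ in $d'$, and the signs then alternate. A subscript $+$ or $-$ refers to the next or the previous block. Once $q$ is fixed, we set
$$\varepsilon_+=\tfrac1{10}\min\{\alpha,A^4\}.\tag{4.9}$$
In particular, $\varepsilon_+\le\varepsilon/10$ and $B_+\le\alpha/10$.

*Step 2: the functions $P_i$.* Let $\ell(a):=(Ga^2/A^2-g)^+/(G-g)$. On $[\alpha,A/(1+\kappa)]$, put
$$P_2(a)=(1+\kappa+\ell(a))a,\qquad P_1(a)=P_2(a)+a.$$
Further, put
$$P_2(A)=2A,\quad P_1(A)=3A,\quad P_2(B)=2B-\frac{pH}{2B},\quad P_1(B)=P_2(B)+\frac H{2B},$$
and interpolate affinely on the two remaining parts of $[\alpha,B]$. The slopes are as follows.

- On $[\alpha,A/(1+\kappa)]$, the slope of $P_2$ is $1+\kappa+\ell+a\ell'\in[1,5]$.
- On $[A/(1+\kappa),A]$, it is $(1+\kappa-\ell_0)/\kappa\in[1,4]$, where $\ell_0=\ell(A/(1+\kappa))\in[1-3\kappa,1]$.
- On $[A,B]$, it is $2-(A+B)/(2B)\in[1,2]$.
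- The slope of $P_1-P_2$ is $1$ on $[\alpha,A]$ and $-A/(2B)$ on $[A,B]$.

Thus $P_1$ and $P_2$ have slopes in $[0,6]$ on $[\alpha,B]$, where also $a\le P_2(a)\le P_1(a)\le4a$. Since $B_+\le\alpha/10$, affine interpolation on $[B_+,\alpha]$ has slope in $[0,5]$. Finally, set $P_i(0)=0$ and keep $P_i$ constant beyond the number $B$ of the first block. The functions $P_i$ now have the required properties. Checking the endpoints gives
$$a+A\le P_2(a)\le2a,\qquad P_1(a)-P_2(a)\ge0.9A\qquad(A\le a\le B).\tag{4.10}$$

*Step 3: the sequence.* Number the steps of a block by $k=0,\dots,N+2\tau$, starting with $a_0=\alpha$. The true iteration number is at least this local one, so (4.7) remains valid. Put
$$V_k:=\frac{\max\{g,Ga_k^2/A^2\}}{\|d\|^2},$$
and define the steps by the following table.

| Phase | Steps | $h_k$ | $\lambda^k$ | $a_{k+1}$ |
|---|---|---|---|---|
| I | $0\le k<N$ | $V_kd$ | $(1-\ell(a_k),\ell(a_k),0,0)$ | $(1+\kappa)a_k$ |
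| II | $N\le k<N+\tau$ | $d'$ | $(0,1-p,p,0)$ | $B$ |
| III | $N+\tau\le k<N+2\tau$ | $d''$ | $(0,1,0,0)$ | $P_2(a_k)-a_k$ |
| last step | $k=N+2\tau$ | $\chi d''$ | $(0,\omega,0,1-\omega)$ | $\alpha_+$ |

In the last row,
$$\omega=\frac{b_k}{P_2(a_k)},\qquad\chi=\frac{P_2(a_k)b_k}{\varepsilon s-\sigma''}.$$
We have $a_N=A$. By (4.10), the numbers $a_k$ are nonincreasing and remain in $[A,B]$ during Phase III. Whatever the value of $\alpha_+\in(0,A]$, it follows that $\omega\in(0,1]$, $\chi s\ge A^2$ and $\chi=O(1/\tau)$. In particular, $q$ can be fixed before the next block is chosen.

By (4.8), for large $q$ every step of the block satisfies
$$\Delta r_k\le-A^2,\quad\|h_k\|\le\varepsilon,\quad\max_i|\Delta y_k^i|\le\varepsilon|\Delta r_k|,\quad\Delta y_k^i\le-\tfrac g2|\Delta r_k|\ \ (i\ne3).\tag{4.11}$$
In Phase I, the last inequality also holds for $i=3$.

The total change of $r$ in a block is at most $Ng+Gq+(2\tau+1)s\le5\varepsilon$, since $Ng\le\varepsilon$ and $Gq\to0$. The coordinate $w$ stays in $[0,1]$ and equals $1$ and $0$ alternately at the ends of the blocks. Hence $\{u_k\}$ has diameter at most $2$, the set $C$ is compact, and $\{x_k\}$ does not converge.

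*Step 4: properties (P1) and (P2).* In Phase I, the left side of (P1) is $P_2(a_k)+(1-\ell(a_k))a_k=(2+\kappa)a_k=b_k$. In Phase II, it is $A+B$ when $a_k=A$ and $2B$ when $a_k=B$. In the other two rows, (P1) holds by definition.

For (P2) in Phase I, the definition of $A$ gives
$$Z_1-Z_2=(G-g)V_k-(2+\kappa)a_k^2\ge0,\tag{4.12}$$
with equality when $\ell(a_k)>0$. Also $Z_3\le Z_1$, because $\varepsilon\ge g$. By (4.12), $P_2(a_k)b_k\le4GV_k$, so $Z_2-Z_4\ge(\varepsilon-5G)V_k\ge0$.

After Phase I, we have $\Delta y_k^1<0<\Delta y_k^3$, so $Z_1\le Z_3$. In Phases II and III, $Z_4=-\varepsilon^2/\tau$ and $Z_2=O(\tau^{-2})$, so $Z_4<Z_2$. The remaining comparisons are these.

- In Phase II, $(P_1-P_2)(a_k)b_k=H=\Delta y_k^3-\Delta y_k^2$, so $Z_3=Z_2$.
- In Phase III, $(P_1-P_2)(a_k)b_k\ge1.8A^2\ge A^2+\sigma''$, so $Z_3\le Z_2$.
- In the last step, $(P_1-P_2)(a_k)b_k\ge0.9A^2\ge\chi(A^2+\sigma'')$, so $Z_3\le Z_2$. The choice of $\chi$ gives $Z_4=Z_2$.

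*Step 5: property (P3).* Fix a step $k$. We first consider its own block. By (4.11), the products $\langle d,d'\rangle$ and $\langle d,d''\rangle$ lie in $[(1-4\varepsilon^2)s,2s]$, and $\langle d',d''\rangle\in[0,2s^2]$.

Let $k$ be in Phase I. Then $\lambda_1^kg+\lambda_2^kG=V_k\|d\|^2$, so $\nu_k(d)=0$. Moreover,
$$\sigma''\le\sigma'+pH\le\Big(2+\frac3{2\varepsilon}\Big)\tau^{-2}\le\frac{Gs}2.$$
Hence, for $h\in\{d',d''\}$,
$$\nu_k(h)\ge V_ks\big(1-4\varepsilon^2-\tfrac12\|d\|^2\big)\ge0.$$
If $k$ is in Phase II, then
$$\nu_k(d)\le-G+2s\le0,\qquad\nu_k(d')=0,\qquad\nu_k(d'')\ge pA^2-\sigma''\ge\tau^{-2}.$$
If $k$ is in Phase III, then
$$\nu_k(d)\le-G+2s\le0,\qquad\nu_k(d')\le-\sigma'+2s^2\le0,\qquad\nu_k(d'')=0.$$
For the last step, these three values are no larger than in Phase III. Indeed, $\chi\le1$, and in each of $d,d',d''$ the fourth coordinate is at most the second.

Thus, within the block, $\nu_k(h_l)\le0$ for $l\le k$ and $\nu_k(h_l)\ge0$ for $l>k$. This proves (P3) for all points of the block, including its endpoints $u_{\rm in}$ and $u_{\rm out}$. For $k$ in Phase II, the $\tau$ steps of Phase III give the stronger bound
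$$\nu_k(u_{\rm out}-u_{k+1})\ge1/\tau.\tag{4.13}$$

For a step $l$ of a later block, (4.9) and (4.11) give
$$\nu_k(h_l)-\Delta w_k\Delta w_l\ge\big((1-4\varepsilon^2)A^2-\varepsilon_+\big)|\Delta r_l|\ge0.$$
The terms $\Delta w_k\Delta w_l$ vanish unless $k$ is in Phase II. In that case, their sum over any interval of indices $l$ is at least $-1/\tau$, because $w\in[0,1]$, and (4.13) compensates for it. So (P3) holds for all later points.

Finally, let $u_l$ precede $u_{\rm in}$. By (4.8), (4.9) and (4.11), the $y^i$-coordinates of $u_l-u_{\rm in}$ with $i\ne3$ are at least $g_-A_-^2/2\ge A_-^4\ge10\varepsilon$. Since $\lambda_3^k\le\varepsilon$, $\|h_k\|\le\varepsilon$ and $\|u_l-u_{\rm in}\|\le2$, we obtain
$$\nu_k(u_l-u_{\rm in})\ge10\varepsilon(1-\varepsilon)-4\varepsilon>0.$$
Adding $\nu_k(u_{\rm in}-u_{k+1})\ge0$ completes the proof of (P3).

*Step 6: acceptance of the unit step.* Suppose that $t=1$ was accepted at all earlier iterations. Then the algorithm has followed our sequence up to $x_k$, and Lemma 3.1 applies to those iterations. Since $a_{k+1}\le2a_k$,
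$$f_i(x_{k+1})-f_i(x_k)-\langle\nabla f_i(x_k),v_k\rangle\le3b_k^2\le27a_k^2,\qquad0\le f_i(x_k)-y_k^i\le3a_k^2.$$
The linear function $f_4$ passes the test because $F(x_k)\preceq C_k$. Put $S_k^i:=C_k^i-y_k^i\ge0$. For $i\le3$, it suffices to show that
$$27a_k^2\le\tfrac\gamma2\|v_k\|^2\qquad\text{or}\qquad S_k^i\ge30a_k^2.\tag{4.14}$$

If $k\le3N/4$, then $a_k\le(1+\kappa)^{-N/4}$ is exponentially small in $\tau$, whereas $\|v_k\|\ge A^2\ge\tau^{-2}$. So the first alternative holds for large $q$.

Now let $k>3N/4$, so that $k-q\ge N/2$. For $N/2\le j<k$, we have $C_j^i\ge f_i(x_{j+1})\ge y_{j+1}^i$. Hence (1.2) and (4.7) give
$$S_{j+1}^i\ge(1-\kappa)(S_j^i-\Delta y_j^i).\tag{4.15}$$
As $(1-\kappa)^q\ge1/4$, it follows for any $c>0$ that
$$S_k^i\ge qc/4\quad\text{if }\Delta y_j^i\le-c\text{ for all }k-q\le j<k.\tag{4.16}$$

For these $q$ indices, $a_k\le(1+\kappa)^q(1+p)a_j\le3a_j$. We also have $|\Delta r_j|\ge\varepsilon^4a_j^2/G$, by (4.12) in Phase I and by (4.8) in Phases II and III. So (4.11) and (4.16) yield
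$$S_k^i\ge\frac q4\cdot\frac g2\cdot\frac{\varepsilon^4a_k^2}{9G}=\frac{a_k^2}{72\varepsilon}\ge30a_k^2$$
for $i=1,2$, and also for $i=3$ when $k\le N$.

It remains to treat $i=3$ and $N<k\le N+2\tau$. The last $q$ steps of Phase I have $V_j\ge G/10$, so $S_N^3\ge q\varepsilon G/40$ by (4.16). Each later step has $\Delta y_j^3\le3A^2$. By (4.15),
$$S_k^3\ge(1-\kappa)^{2\tau}\frac{q\varepsilon G}{40}-6\tau A^2\ge G\Big(\frac\varepsilon{40}\,q(1-\kappa)^{2\tau}-\frac3{\varepsilon^3}\Big).$$
Since $q(1-\kappa)^{2\tau}\sim q^{3/4}$, for large $q$ we have $S_k^3\ge G\ge30B^2\ge30a_k^2$. This proves (4.14).

Algorithm 3.1 therefore generates the nonconvergent sequence $\{x_k\}$ with unit steps. Assumption (A1) holds because $C$ is compact. □

Theorems 4.1 and 4.3 combine into an exact condition on the weights.

**Corollary 4.1.** *Let $m\ge4$ and $\gamma\in(0,1)$, and let $\{\eta_k\}\subseteq[0,1]$ be nondecreasing. The following statements are equivalent.*

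(a) *For every problem with $m$ objectives as in Section 2, in any dimension, every infinite run of Algorithm 3.1 satisfying (A1) converges.*

(b) $Q_k=O(\sqrt{k/\log k})$.

(c) $\liminf_{k\to\infty}(1-\eta_k)\sqrt{k/\log k}>0$.

*The implications* (c)⇒(b)⇒(a) *hold for all $m\ge1$ and without monotonicity.*

*Proof.* Theorem 4.1 gives (b)⇒(a). If $\eta_k$ is nondecreasing, then so is $Q_k$, by induction. Theorem 4.3, with an objective repeated when $m>4$, then gives (a)⇒(b).

Assume (c). There are $k_0$ and $c_0$ such that $q_k=c_0\sqrt{(k+3)/\log(k+3)}$ satisfies $Q_{k_0}\le q_{k_0}$ and $\eta_k\le1-1/q_k$ for $k\ge k_0$. Inductively, $Q_{k+1}\le(1-1/q_k)q_k+1=q_k\le q_{k+1}$, which gives (b).

Finally, monotonicity of $\eta_k$ gives
$$Q_{2k}\ge\sum_{j=0}^k\eta_k^j\ge\tfrac12\min\{k,(1-\eta_k)^{-1}\},$$
with $1/0=\infty$. Hence (b) implies (c). □

For example, take $\eta_k=1-(k+1)^{-b}$ with $b>0$. With at least four objectives, convergence under (A1) is guaranteed exactly when $b<1/2$. With one objective, it is guaranteed for all $b<1$, since $Q_k\le(k+1)^b$.

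**Remark 4.1.** The three theorems remain true if Step 4 of the algorithm uses (1.3). Lemma 3.1 then holds with $t_{\min}=\min\{1,(1-\gamma)/L\}$ and with $1/\gamma$ in place of the factor $2$ in (3.2). In (4.14), one replaces $\gamma/2$ by $1-\gamma$.

**Remark 4.2.** The linear rate in [10, Theorem 4.3] assumes in addition that $\langle\nabla f_i(x_k),v_k\rangle\le-c\|\nabla f_i(x_k)\|$ for a fixed $c>0$. On an infinite run, this forces $\|v_k\|\ge c$, while the other hypotheses of that theorem give $v_k\to0$. That result therefore covers no infinite run and does not subsume the rate in Theorem 4.1.

## 5. Conclusion

For convex objectives with Lipschitz gradients, and under (A1), we replaced the hypothesis $\sup_k\eta_k<1$ of [10, Theorem 4.2] by $Q_k=O(\sqrt{k/\log k})$ and obtained the rate $o(1/k)$ for the restricted merit function. Among nondecreasing memory sequences, this condition is also necessary when there are at least four objectives. It is not necessary for one objective. The exact thresholds for fewer than four objectives, and for unconstrained problems, are not determined here.

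## References

[1] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479-494.

[2] L.M. Graña Drummond, A.N. Iusem, A projected gradient method for vector optimization problems, Comput. Optim. Appl. 28 (2004), 5-29.

[3] J. Fliege, A.I.F. Vaz, L.N. Vicente, Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34 (2019), 949-959.

[4] H. Tanabe, E.H. Fukuda, N. Yamashita, Convergence rates analysis of a multiobjective proximal gradient method, Optim. Lett. 17 (2023), 333-350.

[5] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707-716.

[6] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004), 1043-1056.

[7] N.S. Fazzio, M.L. Schuverdt, Convergence analysis of a nonmonotone projected gradient method for multiobjective optimization problems, Optim. Lett. 13 (2019), 1365-1379.

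[8] K. Mita, E.H. Fukuda, N. Yamashita, Nonmonotone line searches for unconstrained multiobjective optimization problems, J. Global Optim. 75 (2019), 63-90.

[9] X.P. Zhao, J.C. Yao, Linear convergence of a nonmonotone projected gradient method for multiobjective optimization, J. Global Optim. 82 (2022), 577-594.

[10] X.P. Zhao, J.C. Yao, Y. Yao, A nonmonotone gradient method for constrained multiobjective optimization problems, J. Nonlinear Var. Anal. 6 (2022), 693-706.

[11] O.P. Ferreira, M.V. Lemes, L.F. Prudente, On the inexact scaled gradient projection method, arXiv:2106.04786.

[12] M.E. Pinheiro, G.N. Grapiglia, Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints, arXiv:2411.09466.

[13] Y. Qian, T. Tao, S. Pan, H. Qi, Convergence of ZH-type nonmonotone descent method for Kurdyka-Łojasiewicz optimization problems, arXiv:2406.05740.

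[14] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[15] J. Bolte, C.W. Combettes, E. Pauwels, The iterates of the Frank-Wolfe algorithm may not converge, arXiv:2202.08711.

[16] R. Burachik, L.M. Graña Drummond, A.N. Iusem, B.F. Svaiter, Full convergence of the steepest descent method with inexact line searches, Optimization 32 (1995), 137-146.
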